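# Only VCG Can Be Imitated under Bandit Feedback, and Competition Sets the Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kandasamy, Gonzalez, Jordan and Stoica showed that a seller can imitate the VCG mechanism with $\tilde O(T^{2/3})$ regret when agents discover their values by experience. They also built a market in which this rate is necessary. We ask which other mechanisms can be imitated, and which markets really cost $T^{2/3}$.

Among deterministic, truthful, individually rational mechanisms with non-negative prices, the minimax regret is linear unless the mechanism is payoff-equivalent to VCG on the outcomes it uses. For VCG, the regret is $\Theta(T^{2/3})$ if some agent can be hurt by a rise in another's value. In every other non-trivial market it is $\Theta(\sqrt T)$. When each agent is either served or not, the faster rate holds exactly when the seller's effective cost is submodular. Every market in which VCG can earn the seller a profit has the slower rate. We give finite-time bounds that interpolate between the two rates. We also determine the exact leading constant of the $T^{2/3}$ term at almost every value profile, and attain it with an asymptotically truthful mechanism.

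## 1 Introduction

The VCG mechanism (Vickrey, 1961; Clarke, 1971; Groves, 1973) charges each agent for the harm she does to the others. Her price therefore depends on an outcome that does not take place: the one that would be chosen without her. If values are revealed only by use, the seller may have to stage that outcome just to compute a bill.

Consider two cloud providers. The first rents out one machine. The winner pays the runner-up's value, which can be measured only by taking the machine away from the winner. The second pays a fixed cost to run a service that any number of customers can share. Its prices also depend on other customers' values. However, removing one customer never brings in a new one, so those values are observed in ordinary operation. Existing theory gives the same $T^{2/3}$ guarantee to both providers.

**Setting:** We work in the model of Kandasamy et al. (2023). In each of $T$ rounds the seller picks an outcome and prices, and each agent reports a noisy reward for what she received. Regret measures how far the welfare, the agents' utility and the seller's utility are from those of a benchmark mechanism that knows the values. That paper fixes VCG as the benchmark and takes the worst case over markets. We treat both the benchmark and the market as inputs.

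| Benchmark and market | Minimax regret | Example |
|---|---|---|
| Not payoff-equivalent to VCG on the outcomes it uses | $\Theta(T)$ | auction with a reserve price |
| VCG, rival market | $\Theta(T^{2/3})$ | Vickrey auction |
| VCG, non-rival and non-trivial market | $\Theta(\sqrt T)$ | shared service with a fixed cost |
| VCG, trivial market | $0$ | one outcome is always best |

*Table 1: The classification (Corollary 5). A market is rival if raising one agent's value can lower another's VCG utility.*

**Our Contributions:**

1. We show that the choice of VCG as benchmark is forced (Theorem 1).
2. We determine the minimax VCG regret of every market, up to an additive $\sqrt T$ term and factors polynomial in the numbers of agents and allocations (Theorems 2 and 4). For a fixed market the rates in $T$ are exact, with no logarithmic gap. Proposition 6 describes the easy markets in economic terms.
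3. We find the exact constant in front of $T^{2/3}$ at every value profile outside finitely many hyperplanes (Theorems 3 and 7).

Section 2 covers earlier work and Section 3 the model. Lower bounds are in Section 4, algorithms in Section 5, their guarantees in Section 6 and examples in Section 7. Sections 8 and 9 contain the proofs.

## 2 Related Work

Kandasamy et al. (2023) prove an $\Omega(n^{4/3}T^{2/3})$ lower bound on one purpose-built market. Their upper bound is $\tilde O(n^2K^{1/3}T^{2/3})$, where $K$ rounds suffice to give every allocation to every agent. Qiu et al. (2022) and Leon and Etesami (2025) extend the $T^{2/3}$ theory to Markov decision processes, and the former stress that counterfactual outcomes are the source of the difficulty. These works do not distinguish between markets or identify constants.

Nazerzadeh et al. (2008) studied this kind of feedback earlier, for a single item. In pay-per-click auctions, $T^{2/3}$ arises from exact truthfulness (Devanur and Kakade, 2009; Babaioff et al., 2014), and Chen et al. (2026) study a related trade-off in procurement. Our lower bounds place no incentive constraint on the learner.

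The four rates in Table 1 are those of finite partial monitoring (Bartók et al., 2014). That classification does not apply here, since prices are continuous and the loss is not a sum over rounds. The tension between regret and estimation is studied by Erraqabi et al. (2017), Simchi-Levi and Wang (2023) and in arXiv:2612.06557. Our constant combines the local minimax method with $c$-optimal design (Elfving, 1952), in the spirit of Graves and Lai (1997). Algorithm 1 uses the MOSS index (Audibert and Bubeck, 2009). Pricing at optimistic values also appears in Jagadeesan et al. (2021), who seek some approximate market equilibrium instead of prescribed utilities.

Efficiency and truthfulness force Groves payments (Holmström, 1979). Basu and Mukherjee (2021) single out VCG mechanisms by axioms that include a form of continuity, and the geometric half of Theorem 1 is in that spirit. It applies to every finite multi-parameter market, and continuity is derived from learnability. It is classical that submodular costs make agents complements and leave VCG without a surplus (Topkis, 1978; Moulin and Shenker, 2001). Our contribution is that this property decides the learning rate.

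## 3 Problem Description

### 3.1 Markets and mechanisms

A *market* has $n\ge2$ agents, a finite set $\mathcal S$ of $S$ allocations, a finite set $\Omega$ of outcomes, and a known seller value $v_0:\Omega\to\mathbb R$. Each outcome gives each agent either an allocation in $\mathcal S$ or nothing, which is worth $0$. Markets in which everyone always receives an allocation are a special case.

Let $A(\omega)$ be the set of (agent, allocation) *pairs* realised by $\omega$. We say that $\omega$ *contains* these pairs. Let $E=\bigcup_\omega A(\omega)$, let $E_i$ be the pairs of agent $i$, and let $K$ be the least number of outcomes that cover $E$.

A value profile is a point $v\in\mathcal V=[0,1]^E$. We write $v(A)=\sum_{e\in A}v_e$, and $v^{-i}$ for $v$ with the coordinates in $E_i$ set to zero. Define
$$V_v(\omega)=v_0(\omega)+v(A(\omega)),\qquad W(v)=\max_\omega V_v(\omega),\qquad W_i(v)=W(v^{-i}).$$
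The gap of an outcome is $\Delta_v(\omega)=W(v)-V_v(\omega)$. The gap $\Delta_v(e)$ of a pair is the least gap of an outcome containing it.

VCG picks a maximiser $\omega$ of $V_v$ and charges agent $i$ the price $W_i(v)-V_{v^{-i}}(\omega)$. The utilities of the agents and the seller are
$$u_i=W-W_i\in[0,1],\qquad u_0=\sum_{i=1}^n W_i-(n-1)W. \tag{1}$$

A *benchmark* $M=(f,p)$ is any deterministic mechanism on $\mathcal V$ that is truthful in dominant strategies, is individually rational, and has non-negative prices. We write $u_i^M,u_0^M$ for its utilities and $W^M(v)=V_v(f(v))$ for its welfare. The outcomes it *uses* form the set $\Omega_M$ of those $\omega$ for which $f^{-1}(\omega)$ is not Lebesgue-null.

**Example 1 (Scarce units).** Here $S=1$, $v_0=0$, and any set of at most $k<n$ agents can be served.

**Example 2 (Cost markets).** Here $S=1$, and any set $A$ of agents can be served at cost $\phi(A)=-v_0(A)$.

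### 3.2 Imitating a mechanism under bandit feedback

The market and the horizon $T$ are known. In round $t$ the seller chooses $\omega_t$ and prices $p_{it}$. For each $e\in A(\omega_t)$, the agent concerned draws an independent $\mathcal N(v_e,\sigma^2)$ reward, with $\sigma>0$ known, and makes a report. She is *truthful* if she reports her rewards. A general strategy $\pi$ may depend on $v$ and on her own allocations, prices, rewards and reports so far.

The total utilities are
$$U_{iT}=\sum_t\big[v(A(\omega_t)\cap E_i)-p_{it}\big],\qquad U_{0T}=\sum_t\Big[v_0(\omega_t)+\sum_ip_{it}\Big].$$
The welfare regret is $R_T=TW^M(v)-\sum_tV_v(\omega_t)$. For $0\le i\le n$ put $R_{iT}=Tu_i^M(v)-U_{iT}$, and let $R_{aT}=\sum_{i\ge1}R_{iT}$. The regret of imitating $M$ is
$$R_T^{\max}=\max\big(n|R_T|,\ |R_{aT}|,\ |R_{0T}|\big).$$
For VCG we have $R_{aT}+R_{0T}=R_T\ge0$. The absolute values are then redundant, and $R_T^{\max}$ is exactly the VCG regret of Kandasamy et al. (2023).

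Let $\mathcal R_T(M)=\inf\sup_v\mathbb E_v[R_T^{\max}]$, where the infimum is over all algorithms and the agents are truthful. We write $\mathcal R_T$ when $M$ is VCG. The letter $C$ denotes constants that depend only on $\sigma$. Asymptotic notation treats everything except $T$ as fixed.

### 3.3 Rivalry

A market is *non-rival* if $u_1,\dots,u_n$ are non-decreasing in every coordinate, and *rival* otherwise. It is *trivial* if one outcome is optimal for all $v$.

To measure rivalry, call $(v,e)$ *$\delta$-rival* if $v$ and $v+\delta\mathbf 1_e$ lie in $\mathcal V$ and $u_i(v+\delta\mathbf 1_e)=u_i(v)-\delta$ for some agent $i$. Define
$$\rho(\delta)=\max\{\Delta_v(e):(v,e)\text{ is }\delta\text{-rival}\},\qquad \delta_T=\sup\{\delta\in(0,1]:\rho(\delta)\ge T\delta^3\},$$
with value $0$ for an empty set. Measuring a price-setting value to accuracy $\delta$ can cost $\rho(\delta)/\delta^2$ in welfare, while ignoring the error costs $T\delta$. The scale $\delta_T$ balances the two.

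**Fact 1.**

(a) *A pair $(v,e)$ with $v\in\mathcal V$ is $\delta$-rival if and only if $v_e\le1-\delta$, $\Delta_v(e)\ge\delta$, and, for some $i$ with $e\notin E_i$, a maximiser of $V_{v^{-i}}$ contains $e$.*

(b) *The function $\rho$ is non-increasing and at most $1$. Hence $\delta_T\le T^{-1/3}$.*

(c) *We have $\delta_T=0$ in a non-rival market and $\delta_T=\Theta(T^{-1/3})$ in a rival one.*

*Proof.* Raising $v_e$ by $\delta$ raises $W$ by $(\delta-\Delta_v(e))^+$. It raises $W_i$ by $(\delta-\Delta_{v^{-i}}(e))^+$ if $e\notin E_i$, and by $0$ otherwise. This gives (a), and hence the monotonicity of $\rho$. The maximiser in (a) has gap at most $u_i(v)\le1$ at $v$, which gives (b).

Along a coordinate, $u_i$ is piecewise linear with slopes in $\{-1,0,1\}$. So the market is rival exactly when a $\delta_0$-rival pair exists for some $\delta_0>0$. In that case $\rho(\delta_0)\ge\delta_0$, and $\delta_T\ge(\delta_0/T)^{1/3}$ for $T\ge\delta_0^{-2}$. ∎

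## 4 Hardness Results

We begin with the choice of benchmark.

**Theorem 1.** *Let $M$ be a benchmark. Either $M$ gives every agent and the seller, at every $v$, the same utility as VCG restricted to $\Omega_M$, or $\mathcal R_T(M)=\Theta(T)$. In particular, a benchmark that uses all outcomes and has sublinear regret is a VCG mechanism.*

For example, a second-price auction with a reserve in $(0,1)$ and no production cost cannot be imitated. The theorem is about matching a benchmark uniformly in $v$. It does not prevent a learner from outperforming an inefficient one.

**Proof sketch:** A learner's expected welfare is continuous in $v$, so $W^M$ must be continuous too. Truthfulness then makes $W^M$ convex along each coordinate. A continuous piecewise affine function with this property is convex, and so it is the maximum of its pieces.

From now on the benchmark is VCG unless stated otherwise.

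**Theorem 2.** *In every market and for every $T$, $\mathcal R_T\ge\min(1/8,\,n\sigma^2)\,T\delta_T$. In every non-trivial market, $\mathcal R_T\ge n\sigma\sqrt T/8$ for all large $T$.*

The next result is local and has a sharp constant. Call $v\in(0,1)^E$ *regular* if $W,W_1,\dots,W_n$ are affine near $v$. This excludes only points on finitely many hyperplanes. At a regular $v$, all maximisers of $V_v$ contain the same set of pairs $A^*$. Likewise, all maximisers of $V_{v^{-i}}$ contain the same set $A_i$ of pairs outside $E_i$.

The pairs that agent $i$ *displaces* are $D_i=A_i\setminus A^*$. Let $D=\bigcup_iD_i$ and $c_e=|\{i:e\in D_i\}|$, and define
$$\kappa(v)=\max\Big\{\sum_{e\in D}c_e\sqrt{y_e}\ :\ y\in\mathbb R_+^D,\ \ y(A(\omega)\cap D)\le\Delta_v(\omega)\ \text{ for all }\omega\Big\}. \tag{2}$$
The constraints say that raising the displaced values by $y$ leaves the optimal outcome optimal. Outcomes that meet $D$ have positive gaps, so $\kappa(v)>0$ exactly when $D\ne\emptyset$.

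With $Z$ standard normal, put
$$\ell(r,x)=\max\big(nr,\ r/2+|x|\big),\qquad \gamma_n=\min_{r>0}\mathbb E\,\ell(r,Z/\sqrt r),$$
and let $r_n$ be a minimiser. Jensen's inequality and the choice $r=n^{-2/3}$ give $0.8\,n^{1/3}\le\gamma_n\le1.8\,n^{1/3}$. Finally, let $\mathcal V_T(v)=\{w\in\mathcal V:\|w-v\|_\infty\le T^{-1/5}\}$.

**Theorem 3.** *For every regular $v$ and every sequence of algorithms, even ones that are told $v$,*
$$\liminf_{T\to\infty}\ T^{-2/3}\sup_{w\in\mathcal V_T(v)}\mathbb E_w[R_T^{\max}]\ \ge\ \gamma_n\big(\sigma\kappa(v)\big)^{2/3}.$$

**Proof sketch:** We put a Gaussian prior on the displaced values. On every sample path, a welfare loss of $r$ leaves a posterior variance of roughly $\sigma^2\kappa^2/r$ or more for the seller's VCG utility. Optimising over $r$ gives the constant.

## 5 Algorithms

Algorithm 1 runs VCG on optimistic bids and has no exploration phase. It leaves the optimistic outcome only to sample a pair that currently enters someone's price. For $T\ge8nS$, set
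$$\delta=\max\big\{2S^{1/3}\delta_T,\ \sqrt{nS/T}\big\}<1,\qquad m=\lceil\delta^{-2}\rceil .$$
Let $\bar Y_e(N)$ be the mean of the first $N$ reports on $e$. The index of $e$ is $I_e(0)=1$ and
$$I_e(N)=\bar Y_e(N)+2\sigma\sqrt{\log^+(Sm/N)/N}\qquad(N\ge1).$$

> **Algorithm 1.** In round $t$, let $N_{te}$ be the number of earlier reports on $e$.
> 1. Let $b_{te}$ be $I_e(N_{te})$ clipped to $[0,1-\delta]$.
> 2. For each $i$, find a maximiser $\omega_t^{-i}$ of $V_{b_t^{-i}}$. Let $P_t=\bigcup_i\big(A(\omega_t^{-i})\setminus E_i\big)$.
> 3. If some pair in $P_t$ has fewer than $m$ reports, *probe*: let $e_t\in P_t$ have the fewest, and let $\omega_t$ maximise $V_{b_t}$ among outcomes containing $e_t$. Otherwise let $\omega_t$ maximise $V_{b_t}$.
> 4. Charge $p_{it}=W_i(b_t)-V_{b_t^{-i}}(\omega_t)$ and collect the reports.

Algorithm 2 aims at the sharp constant. At a regular $v$ with $D\neq\emptyset$, a *design* is a vector $\eta\in\mathbb R_+^\Omega$, supported on outcomes that meet $D$, such that
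$$\sum_\omega\eta_\omega\Delta_v(\omega)=1,\qquad \sum_{e\in D}\frac{c_e^2}{\sum_{\omega:\,e\in A(\omega)}\eta_\omega}=\kappa(v)^2. \tag{3}$$
Lemma 11 shows that one exists. If $D=\emptyset$, take $\eta=0$. Set
$$m_1=\lceil T^{2/3}/\log T\rceil,\qquad m_2=\lceil T^{2/3}\log T\rceil,\qquad \tau=T^{-1/3}\log^2T,$$
and assume $T$ is large enough that $T_0:=Km_1+2m_2\le T/2$.

> **Algorithm 2.**
> 1. *Pilot.* Play $K$ covering outcomes $m_1$ times each, free of charge. Let $\hat v_e$ be $\bar Y_e(m_1)$ clipped to $[0,1]$. Let $\hat\omega,\hat p$ be the VCG outcome and prices at $\hat v$. If $\hat v$ is not regular, set $q=0$ and go to step 3.
> 2. *Price discovery.* Let $\eta$ be a design at $\hat v$, and let $\hat r=r_n(\sigma\kappa(\hat v)T)^{2/3}$. Free of charge, play $\hat\omega$ for $m_2$ rounds, and each $\omega$ for $\min(\lceil\hat r\eta_\omega\rceil,\lfloor m_2/|\Omega|\rfloor)$ further rounds. Let $\tilde v_e$ be the mean report on $e$ in this phase, or $\hat v_e$ if there is none. Put $\tilde u=u_0(\hat v)+\nabla u_0(\hat v)\cdot(\tilde v-\hat v)$. Compute the $q$ for which step 3 would give $U_{0T}=T\tilde u-\hat r/2$, and clip it to $[-\tau,\tau]$.
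> 3. *Commit.* In all remaining rounds, play $\hat\omega$ and charge agent $i$ the price $\hat p_i+q$.

## 6 Main Results for Algorithms 1 and 2

### 6.1 The regret of every market

Write $U^\pi_{iT}$ for agent $i$'s utility under strategy $\pi$, and $U_{iT}$ for her utility when truthful.

**Theorem 4.** *Let $T\ge8nS$ and*
$$G_T=\sqrt{\log(2S)}\,\big(S^{1/3}\,T\delta_T+\sqrt{nST}\big).$$
*In every market, Algorithm 1 charges prices in $[0,2]$ and satisfies the following.*

1. *If all agents are truthful, then $\mathbb E[R_T^{\max}]\le Cn^2G_T$, and $\mathbb E|R_{iT}|\le CnG_T$ for each agent $i$.*
2. *If the other agents are truthful, then $\mathbb E[U_{iT}^\pi-U_{iT}]\le CnG_T$ for every $\pi$.*
3. *A truthful agent has $\mathbb E[U_{iT}]\ge-CnG_T$, whatever the others do.*

The proof needs only $\sigma$-sub-Gaussian rewards. In a non-rival market, the regret, the gain from a unilateral lie and the violation of individual rationality are all $O(\sqrt T)$.

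**Proof sketch:** A probe either costs less than $\delta$ at the current bids or exhibits a $\delta$-rival pair. Its cost is therefore at most $\max(\delta,\rho(\delta))$. Probing the least-sampled relevant pair lets us charge each pricing error to a sample that is actually taken.

**Corollary 5.** *The rates in Table 1 hold. A benchmark has sublinear minimax regret if and only if it is payoff-equivalent to VCG on the outcomes it uses.*

*Proof.* Combine Fact 1(c) with Theorems 1, 2 and 4. For the "if" direction, run Algorithm 1 on $\Omega_M$. In a trivial market, play the always-optimal outcome at its VCG prices, which are zero. ∎

### 6.2 Which markets are easy

For a cost function $\phi$, measure the failure of submodularity by
$$\nu=\max_{A,\ i\ne j\notin A}\big[\phi(A\cup\{i,j\})-\phi(A\cup\{i\})-\phi(A\cup\{j\})+\phi(A)\big]^+ .$$

**Proposition 6.**

1. *In a cost market with marginal costs in $[0,1]$, for $T\ge8n$,*
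$$C^{-1}\min\big(\nu T,\ \nu^{1/3}T^{2/3}\big)\ \le\ \mathcal R_T\ \le\ C\big(n^{8/3}\nu^{1/3}T^{2/3}+n^{5/2}\sqrt T\big).$$
2. *A market with $S=1$ is non-rival if and only if its effective cost $\bar\phi(A)=\min_\omega\{|A\setminus A(\omega)|-v_0(\omega)\}$ is submodular.*
3. *If $u_0(v)>\max_\omega v_0(\omega)$ for some $v$, the market is rival.*
4. *If every outcome gives every agent an allocation, the market is non-rival if and only if $W$ is a sum of functions of the individual agents' values.*

Part 1 shows that the dichotomy is stable: a small departure from submodularity has a small price. Part 3 says that the $T^{2/3}$ rate is unavoidable whenever VCG can leave the seller better off than she would be with no agents.

### 6.3 The exact constant

**Theorem 7.** *With truthful agents, Algorithm 2 satisfies, at every regular $v$,*
$$\lim_{T\to\infty}T^{-2/3}\sup_{w\in\mathcal V_T(v)}\mathbb E_w[R_T^{\max}]=\gamma_n\big(\sigma\kappa(v)\big)^{2/3}.$$
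*Moreover, $\mathbb E[U^\pi_{iT}-U_{iT}]$ and $-\mathbb E[U_{iT}]$ are at most $O(T^{2/3}\log^2T)$, uniformly over all $v\in\mathcal V$, all $\pi$ and all strategies of the other agents.*

Thus asymptotic truthfulness in dominant strategies costs nothing in the leading constant.

**Proof sketch:** The pilot identifies the displaced pairs at cost $o(T^{2/3})$, and the design meets the variance bound behind Theorem 3. For incentives, the pilot reveals nothing about other agents' reports, and later reports move prices by at most $\tau$.

**Proposition 8.** *At every regular $v$, $\ \kappa(v)\le\sum_i\sqrt{|D_i|\,u_i(v)}\le n^{3/2}$.*

### 6.4 Discussion

By Proposition 8, the constant at a regular profile is at most $1.8\,\sigma^{2/3}n^{4/3}$, however large $K$ and $S$ are. This is the power of $n$ in the lower bound of Kandasamy et al. (2023). The statement is not uniform near ties, so it does not bound the worst case over $v$.

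Unlike the algorithm of that paper, ours use the horizon. We have not optimised the polynomial factors in Theorem 4.

## 7 Two Worked Examples

In Example 1, order the values as $v_{(1)}>\dots>v_{(n)}$. Each of the $k$ winners displaces the best loser, so
$$\kappa(v)=k\sqrt{v_{(k)}-v_{(k+1)}}.$$
For the Vickrey auction, the optimal local regret is therefore $(1+o(1))\,\gamma_n\,\sigma^{2/3}(v_{(1)}-v_{(2)})^{1/3}T^{2/3}$. Only one loser needs order $T^{2/3}$ samples. A clear winner makes the problem harder, the reverse of what happens in ordinary bandits.

Next take the market behind the lower bound of Kandasamy et al. (2023), with $\Omega=\mathcal S=\{0,\dots,n\}$ and $v_0=0$. Let everyone value outcome $0$ at $1/2$. Let outcome $j\ge1$ be worth $1/8$ to agent $j$ and $1/2+1/(8n)$ to the rest. Outcome $0$ is optimal, the others have a common gap $\Delta>1/4$, and outcome $i$ is optimal without agent $i$. Hence $\kappa=n\sqrt{(n-1)\Delta}$, and the order $n^{4/3}$ is attained.

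## 8 Proofs of Results in Section 4

Let $N_e$ be the total number of samples of $e$. We use the standard identity
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_w)=\sum_e\mathbb E_v[N_e]\,\frac{(v_e-w_e)^2}{2\sigma^2}.$$
By Pinsker's inequality, a divergence of at most $1/2$ implies a total variation distance of at most $1/2$.

### 8.1 Proof of Theorem 1

*Step 1: a discontinuity forces linear regret.* Suppose $w_k\to v$ and $|W^M(w_k)-W^M(v)|\ge\epsilon>0$. Fix $T$ and an algorithm. Then $\mathbb P_{w_k}\to\mathbb P_v$ in total variation, so the expected total welfare under $w_k$ converges to that under $v$. Hence
$$\liminf_k|\mathbb E_{w_k}R_T-\mathbb E_vR_T|\ge\epsilon T,$$
and $\mathcal R_T(M)\ge n\epsilon T/2$. A benchmark's utilities are bounded, so playing any fixed outcome for free has regret $O(T)$.

For the rest of the proof, assume $W^M$ is continuous.

*Step 2: one agent at a time.* Take a segment $v(x)=v+xd$ in $\mathcal V$, with $x\in[0,1]$ and $d$ supported on $E_i$. Put $h(x)=d\big(A(f(v(x)))\big)$. Truthfulness gives, for all $x,x'$,
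$$u_i^M(v(x'))\ge u_i^M(v(x))+(x'-x)h(x).$$
So $h$ is non-decreasing and $u_i^M(v(x))-u_i^M(v)=\int_0^xh$.

The maps $x\mapsto V_{v(x)}(\omega)$ are finitely many affine functions. Between consecutive crossings of distinct ones, the continuous function $W^M(v(x))$ coincides with a single one of them. That one belongs to the chosen outcome, so its slope is $h(x)$. Therefore $W^M(v(x))-W^M(v)=\int_0^xh$ as well.

This has two consequences. First, $W^M$ is convex along every coordinate. Second, individual rationality and non-negative prices give $u_i^M(v^{-i})=0$, so
$$u_i^M(v)=W^M(v)-W^M(v^{-i}). \tag{4}$$

*Step 3: joint convexity.* Consider the finitely many hyperplanes on which two distinct affine functions $v\mapsto V_v(\omega)$ agree. They cut the interior of $\mathcal V$ into open chambers. By continuity, on each chamber $W^M$ is a single affine function, namely that of any outcome chosen there.

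Let $z$ be an interior point on exactly one hyperplane $H$. Near $z$, the function $W^M$ equals affine functions $a$ and $a'$ on the two sides of $H$, with $a=a'$ on $H$. So near $z$ it is either $\max(a,a')$ or $\min(a,a')$. Some coordinate direction crosses $H$, and convexity in that direction excludes the minimum unless $a=a'$.

Thus $W^M$ is locally convex in the interior, outside a finite union of affine spaces of codimension two. For a dense set of endpoint pairs, the joining segment avoids these spaces, and $W^M$ is convex on such a segment. By continuity, $W^M$ is convex on $\mathcal V$.

*Step 4: conclusion.* Each $\omega\in\Omega_M$ is chosen somewhere in a chamber. So $V_v(\omega)$ equals $W^M(v)$ on an open set, and by convexity it is at most $W^M(v)$ everywhere. Conversely, each chamber has positive measure, so some outcome of $\Omega_M$ is chosen in it.

Hence $W^M(v)=\max_{\omega\in\Omega_M}V_v(\omega)$ on all chambers, and by continuity on $\mathcal V$. By (4), the agents' utilities are those of VCG on $\Omega_M$. So is the seller's, which is $W^M-\sum_iu_i^M$. ∎

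### 8.2 Proof of Theorem 2

Let $\rho(\delta)\ge T\delta^3$. Choose a $\delta$-rival $(v,e)$ with $\Delta_v(e)\ge T\delta^3$, and let $w=v+\delta\mathbf 1_e$. In passing from $v$ to $w$, the function $W$ is unchanged, one $W_i$ rises by $\delta$, and none falls. By (1), $u_0(w)\ge u_0(v)+\delta$.

If $\mathbb E_v[N_e]\ge\sigma^2/\delta^2$, then $\mathbb E_v[nR_T]\ge n\sigma^2T\delta$.

Otherwise $\mathrm{KL}(\mathbb P_v\|\mathbb P_w)\le1/2$. The event $F=\{U_{0T}\ge Tu_0(v)+T\delta/2\}$ is determined by the history, so $\mathbb P_v(F)+\mathbb P_w(F^c)\ge1/2$. We have $|R_{0T}|\ge T\delta/2$ on $F$ under $v$, and on $F^c$ under $w$. One of the two profiles therefore has expected regret at least $T\delta/8$. Taking the supremum over $\delta$ proves the first claim.

In a non-trivial market $W$ is not affine, since otherwise a maximiser at an interior point would be optimal everywhere. So some interior $v$ has two maximisers, only one of which contains a certain pair $e$. Let $v^\pm=v\pm\epsilon\mathbf 1_e$ with $\epsilon=\sigma/(2\sqrt T)$. Both lie in $\mathcal V$ for large $T$.

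Each round without $e$ costs at least $\epsilon$ under $v^+$, and each round with $e$ costs at least $\epsilon$ under $v^-$. The divergence between the two laws is at most $1/2$, so
$$\mathbb E_{v^+}R_T+\mathbb E_{v^-}R_T\ge\epsilon\big(T-\mathbb E_{v^+}N_e+\mathbb E_{v^-}N_e\big)\ge\epsilon T/2.$$
The second claim follows. ∎

### 8.3 Proof of Theorem 3

We use two identities. The first follows from $R_{aT}=R_T-R_{0T}$, and the second from the homogeneity of $\ell$:
$$R_T^{\max}=\ell\big(R_T,\ R_{0T}-R_T/2\big),\qquad \min_{r>0}\mathbb E\,\ell(r,aZ/\sqrt r)=\gamma_na^{2/3}\quad(a>0). \tag{5}$$
The minimum is attained at $r=r_na^{2/3}$. By (1), the gradient
$$g=\nabla u_0(v)=\sum_i\mathbf 1_{A_i}-(n-1)\mathbf 1_{A^*}$$
is supported on $A^*\cup D$ and equals $c$ on $D$.

We may assume $D\ne\emptyset$. Let $w=v+\xi$, where the $\xi_e$ are independent $\mathcal N(0,T^{-1/2})$ for $e\in D$ and zero elsewhere. The algorithm accepts any real reports, so it can be run even when $w\notin\mathcal V$. The event $\mathcal E=\{w\in\mathcal V_T(v)\}$ fails with probability $O(e^{-T^{1/10}/2})$.

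*Reduction to an estimation problem.* Put
$$\bar R=\sum_t\Delta_v(\omega_t),\qquad Q=U_{0T}-Tu_0(v)+\bar R/2.$$
Both are functions of the history. On $\mathcal E$, for large $T$, we have $W(w)=W(v)$ and $u_0(w)=u_0(v)+c\cdot\xi$. Hence $R_{0T}-\bar R/2=Tc\cdot\xi-Q$.

Only outcomes that meet $D$ change their gaps, and those gaps are positive at $v$. So $|R_T-\bar R|\le\epsilon_T\bar R$ with $\epsilon_T=O(T^{-1/5})$. The map
$$r\mapsto\ell(r,R_{0T}-r/2)=\max(nr,\ R_{0T},\ r-R_{0T})$$
is $n$-Lipschitz and at least $nr$. Therefore, on $\mathcal E$,
$$R_T^{\max}\ge(1-\epsilon_T)\,\ell(\bar R,\ Tc\cdot\xi-Q)\ge(1-\epsilon_T)\Lambda,\qquad \Lambda:=\ell(\bar R,\ Tc\cdot\xi-\bar Q).$$
Here $\bar Q$ is $Q$ clipped to $[-T,T]$, and the last inequality uses $|c\cdot\xi|\le1$. Since $\mathbb E\Lambda^2=O(T^2)$, we have $\mathbb E[\Lambda\mathbf 1_{\mathcal E^c}]=o(1)$. It remains to bound $\mathbb E\Lambda$ from below.

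*The posterior.* The sampling rule contributes no factor involving $\xi$ to the likelihood. So, given the history, $c\cdot\xi$ is Gaussian with variance
$$s^2=\sigma^2\sum_{e\in D}\frac{c_e^2}{N_e+\sigma^2\sqrt T}.$$
Let $y$ attain (2). Summing its constraints over the rounds gives $\sum_ey_eN_e\le\bar R$. With $r_0=\sigma^2\sqrt T\sum_ey_e$, the Cauchy–Schwarz inequality yields
$$s^2\ge\frac{\sigma^2\kappa(v)^2}{\bar R+r_0}.$$

The function $\ell(r,\cdot)$ is even and convex. Hence $\mathbb E\,\ell(r,\mu+aZ)$ is smallest at $\mu=0$, where it is non-decreasing in $a\ge0$. Also $\ell(\bar R,x)\ge\ell(\bar R+r_0,x)-nr_0$. By (5),
$$\mathbb E[\Lambda\mid\text{history}]\ge\gamma_n\big(\sigma\kappa(v)T\big)^{2/3}-nr_0 .$$
Since $r_0=O(\sqrt T)$, the theorem follows. ∎

## 9 Proofs of Results in Section 6

**Notation & Definitions:** Draw in advance an infinite sequence of rewards for each pair. For a truthful agent $j$ in Algorithm 1, define
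$$\zeta_j=\max_{e\in E_j}\sup_{N\ge0}\big(v_e-I_e(N)\big)^+,\qquad \psi_j(k)=\min\Big\{1,\ \max_{e\in E_j}\sup_{N\ge k}\big(I_e(N)-v_e\big)^+\Big\},$$
$$\Gamma_j=T\big(\zeta_j+\delta+\psi_j(m)\big)+nS\sum_{k=0}^{m-1}\psi_j(k).$$
These depend only on her reward sequences, and not on anyone else's strategy. For $e\in E_j$ with $N_{te}\ge k$,
$$-\zeta_j-\delta\ \le\ b_{te}-v_e\ \le\ \psi_j(k). \tag{6}$$
Write $L=\log(2S)$ and $\varepsilon_{jt}=(b_t-v)(A(\omega_t)\cap E_j)$.

### 9.1 Bounding the probes and the index errors

**Lemma 9.** *For any reports, $\Delta_{b_t}(\omega_t)\le1$ and $\sum_t\Delta_{b_t}(\omega_t)\le(2n+1)T\delta$.*

*Proof.* Only probes contribute, and a probe contributes $\Delta_{b_t}(e_t)$. If this is at least $\delta$, then $(b_t,e_t)$ is $\delta$-rival by Fact 1(a). So each probe contributes at most $\max(\delta,\rho(\delta))\le1$.

There are at most $nSm$ probes, so the sum is at most $T\delta+nSm\,\rho(\delta)$. Since $\delta S^{-1/3}>\delta_T$, we have $\rho(\delta)\le\rho(\delta S^{-1/3})<T\delta^3/S$. The claim follows from $m\le2\delta^{-2}$. ∎

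**Lemma 10.** *For a truthful agent $j$, $\mathbb E\,\Gamma_j\le C\sqrt L\,T\delta$.*

*Proof.* Apply Lemma 12 with $\alpha=1/(Sm)$ and take a union bound over $E_j$. This gives $\mathbb P(\zeta_j>x)\le15\sigma^2/(mx^2)$, so $\mathbb E\zeta_j\le8\sigma\delta$.

Ville's inequality for the exponential supermartingale with parameter $x/\sigma^2$ gives
$$\mathbb P\Big(\sup_{N\ge k}\big(\bar Y_e(N)-v_e\big)>x\Big)\le e^{-kx^2/(2\sigma^2)}.$$
The bonus in $I_e(N)$ is non-increasing in $N$. A union bound therefore gives, for $1\le k\le m$,
$$\mathbb E\psi_j(k)\le C\sqrt{\big(L+\log(m/k)\big)/k}.$$
These bounds sum to at most $C\sqrt{Lm}$, because $\int_0^1\sqrt{(1+\log(1/x))/x}\,dx$ is finite. With $\psi_j(0)\le1$, we get $\mathbb E\Gamma_j\le C\sqrt L\,(T\delta+nS/\delta)$. Finally, $nS/\delta\le T\delta$ by the choice of $\delta$. ∎

### 9.2 Proof of Theorem 4

Let agent $j$ be truthful. For each $k<m$, there are at most $S$ rounds in which her pair has exactly $k$ earlier reports. So (6) gives
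$$\sum_t|\varepsilon_{jt}|\le\Gamma_j. \tag{7}$$

Now let all $j\ne i$ be truthful. Set $k_t=N_{te_t}$ in a probe and $k_t=m$ otherwise. Every pair in $P_t$ has at least $k_t$ reports. For the lower bound below, evaluate at a maximiser of $V_{v^{-i}}$. For the upper bound, evaluate at $\omega_t^{-i}$. By (6),
$$-\sum_{j\ne i}(\zeta_j+\delta)\ \le\ W_i(b_t)-W_i(v)\ \le\ \sum_{j\ne i}\psi_j(k_t).$$
A probe increases the count of $e_t$, so $k_t$ takes each value below $m$ at most $nS$ times. Hence
$$\sum_t|W_i(b_t)-W_i(v)|\le\sum_{j\ne i}\Gamma_j. \tag{8}$$

Agent $i$'s utility in round $t$ is $u_{it}=V_{b_t}(\omega_t)-\varepsilon_{it}-W_i(b_t)$. It can be written in two ways:
$$u_{it}=u_i(b_t)-\Delta_{b_t}(\omega_t)-\varepsilon_{it}, \tag{9}$$
$$u_{it}=u_i(v)-\Delta_v(\omega_t)+\sum_{j\ne i}\varepsilon_{jt}-\big(W_i(b_t)-W_i(v)\big). \tag{10}$$
By (7), (8) and (10), if the others are truthful then for any strategy $\pi$ of agent $i$,
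$$\big|Tu_i(v)-U^\pi_{iT}-R^\pi_T\big|\le2\sum_{j\ne i}\Gamma_j, \tag{11}$$
where $R_T^\pi\ge0$ is the welfare regret of that run.

*Regret.* Suppose all agents are truthful. We have
$$\Delta_v(\omega_t)=W(v)-W(b_t)+\Delta_{b_t}(\omega_t)+\sum_j\varepsilon_{jt},$$
and $W(v)-W(b_t)\le\sum_j(\zeta_j+\delta)$. By (7) and Lemma 9, $R_T\le(2n+1)T\delta+2\sum_j\Gamma_j$.

Lemma 10 and (11) now bound both $\mathbb ER_T$ and $\mathbb E|R_{iT}|$ by $Cn\sqrt L\,T\delta\le 2CnG_T$. Part 1 follows from $R_T^{\max}\le nR_T+\sum_{i\ge1}|R_{iT}|$.

*Incentives.* By (11), $\mathbb EU^\pi_{iT}\le Tu_i(v)+CnG_T$. By part 1, $\mathbb EU_{iT}\ge Tu_i(v)-CnG_T$. Subtracting gives part 2.

For part 3, use (9) with $u_i(b_t)\ge0$. By (7) and Lemma 9, $U_{iT}\ge-(2n+1)T\delta-\Gamma_i$ for any reports of the others.

*Prices.* They are non-negative by definition. They are at most $2$ because $p_{it}=b_t(A(\omega_t)\cap E_i)-u_i(b_t)+\Delta_{b_t}(\omega_t)$. ∎

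### 9.3 Proof of Proposition 6

When $S=1$ we identify pairs with agents.

*Part 1.* We first show $\rho\le n^2\nu/4$. Let $(v,j)$ be $\delta$-rival. By Fact 1(a), some set $B\ni j$ maximises $V_{v^{-i}}$ for some $i$. Let $A$ maximise $V_v$.

The quantity $\phi(A\cup B)-\phi(A)-\phi(B)+\phi(A\cap B)$ telescopes into $|A\setminus B|\,|B\setminus A|\le n^2/4$ second differences, each at most $\nu$. Since $v\ge v^{-i}$,
$$V_v(A\cup B)-V_v(A)\ \ge\ V_{v^{-i}}(B)-V_{v^{-i}}(A\cap B)-n^2\nu/4\ \ge\ -n^2\nu/4.$$
So $\Delta_v(j)\le n^2\nu/4$, and $\delta_T\le(n^2\nu/T)^{1/3}$.

Conversely, let $A,i,j$ attain $\nu>0$. Take $v=1$ on $A\cup\{i\}$, $v_j=\phi(A\cup\{j\})-\phi(A)$, and $v=0$ elsewhere. Then $v_j+\nu$ is a marginal cost, so it is at most $1$.

Adding an agent of value $1$, or removing one of value $0$, never lowers welfare. The best sets with and without $j$ are therefore $A\cup\{i,j\}$ and $A\cup\{i\}$, which gives $\Delta_v(j)=\nu$. For the same reason, $A\cup\{j\}$ and $A$ both maximise $V_{v^{-i}}$. Thus $(v,j)$ is $\nu$-rival, $\rho(\nu)\ge\nu$, and $\delta_T\ge\min(\nu,(\nu/T)^{1/3})$. Now apply Theorems 2 and 4.

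*Part 2.* The marginals of $\bar\phi$ lie in $[0,1]$. For $v\in[0,1]^n$,
$$\max_A\{v(A)-|A\setminus A(\omega)|\}=v(A(\omega)).$$
So the cost market $\bar\phi$ has the same $W$, and hence the same $u_i$, as the given market. By the bounds on $\rho$ in part 1, it is non-rival exactly when its $\nu$ is zero.

*Part 3.* Let $v^{[i]}$ keep the values of agents $1,\dots,i$ and set the rest to zero. In a non-rival market,
$$W(v)-W(0)=\sum_iu_i(v^{[i]})\le\sum_iu_i(v)=W(v)-u_0(v). \tag{12}$$
Hence $u_0(v)\le W(0)=\max_\omega v_0(\omega)$.

*Part 4.* For $j\ne i$, adding $\epsilon$ to all of agent $j$'s values raises both $W$ and $W_i$ by $\epsilon$. Suppose the market is non-rival. For interior $v$, $e\in E_j$ and small $\epsilon>0$,
$$u_i(v)\le u_i(v+\epsilon\mathbf 1_e)\le u_i(v+\epsilon\mathbf 1_{E_j})=u_i(v).$$
By continuity, $u_i$ depends only on agent $i$'s values. The first equality in (12) then shows that $W$ is additive. Conversely, if $W$ is additive, $u_i$ depends only on agent $i$'s values, in which it is non-decreasing. ∎

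### 9.4 Proof of Theorem 7

*Regret.* By Theorem 3, only the upper bound is needed. All estimates below are uniform in $w\in\mathcal V_T(v)$. Prices are bounded, so $R_T^{\max}=O(T)$ always, and events of probability $O(1/T)$ can be ignored.

The event $\|\hat v-w\|_\infty\le T^{-1/3}\log^{3/2}T$ fails with probability at most $2|E|e^{-\log^2T/(2\sigma^2)}$. Condition on a pilot for which it holds. For large $T$, both $\hat v$ and $w$ lie in an open ball around $v$ on which $W$ and all $W_i$ are affine. They are therefore regular, with the same $A^*$, $D$, $c$ and $g$ as $v$, and $\hat\omega$ is optimal for $w$.

At $\hat v$ and at $w$, each outcome meeting $D$ has a gap within a factor $1+o(1)$ of its positive gap at $v$. Rescaling $y$ in (2) gives $\kappa(\hat v)=(1+o(1))\kappa(v)$. By (3), $\sum_\omega\eta_\omega=O(1)$, so the cap $\lfloor m_2/|\Omega|\rfloor$ is inactive. The pilot costs $O(m_1)$ in welfare. Hence
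$$R_T=\hat r+o(T^{2/3}).$$

The error $\tilde u-u_0(w)=g\cdot(\tilde v-w)$ is a centred Gaussian. By (3), its variance is at most
$$\sigma^2\kappa(\hat v)^2/\hat r+O(1/m_2)=O(T^{-2/3}),$$
where the first term is absent if $D=\emptyset$. Outside an event of probability $O(1/T)$, we therefore have $|\tilde u-u_0(\hat v)|=O(T^{-1/3}\log^{3/2}T)$.

Let $T'\ge T-T_0$ be the length of step 3. The unclipped surcharge satisfies
$$nT'q=T\tilde u-\hat r/2-T'u_0(\hat v)-\sum_{t\le T-T'}v_0(\omega_t)=O(T^{2/3}\log^{3/2}T).$$
So the clipping is inactive, and $R_{0T}-\hat r/2=T(u_0(w)-\tilde u)$.

The function $\ell$ is Lipschitz. By (5) and the choice of $\hat r$, the conditional expectation of $R_T^{\max}$ is at most
$$\gamma_n\big(\sigma\kappa(\hat v)T\big)^{2/3}+O(T/\sqrt{m_2})+o(T^{2/3})=\gamma_n\big(\sigma\kappa(v)T\big)^{2/3}+o(T^{2/3}).$$

*Incentives.* Now let $v$ be any true profile, and fix the other agents' strategies. The pilot's outcomes and prices are fixed in advance, so their pilot reports do not depend on agent $i$'s strategy. Let $v'$ equal $v$ on $E_i$ and $\hat v$ elsewhere. Its law is the same for every $\pi$.

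Static VCG is truthful, so in each round of step 3 agent $i$ earns at most $u_i(v')+\tau$. In each earlier round she earns between $0$ and $1$. Thus
$$U_{iT}^\pi\le Tu_i(v')+T_0+T\tau.$$

If she is truthful, put $\epsilon=\max_{e\in E_i}|\hat v_e-v_e|$, so that $\mathbb E\epsilon=O(m_1^{-1/2})$. In each round of step 3 she earns at least $u_i(\hat v)-\epsilon-\tau\ge u_i(v')-2\epsilon-\tau$. Thus
$$U_{iT}\ge Tu_i(v')-T_0-T(2\epsilon+\tau).$$
Both claims follow by taking expectations and using $u_i\ge0$. ∎

### 9.5 Proof of Proposition 8

Let $y$ be feasible in (2), and let $\omega$ maximise $V_{v^{-i}}$. Then $y(D_i)\le\Delta_v(\omega)\le u_i(v)$. By the Cauchy–Schwarz inequality,
$$\sum_ec_e\sqrt{y_e}=\sum_i\sum_{e\in D_i}\sqrt{y_e}\le\sum_i\sqrt{|D_i|\,u_i(v)}.$$
Finally, $|D_i|\le n$ and $u_i\le1$. ∎

### 9.6 Some Technical Lemmas

**Lemma 11.** *A design satisfying (3) exists at every regular $v$ with $D\ne\emptyset$.*

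*Proof.* The feasible set of (2) is compact and contains a strictly positive point. The square root has infinite slope at zero, so the optimal $y$ is strictly positive.

The constraints are linear, so there are multipliers $\mu_\omega\ge0$, on the outcomes meeting $D$, with $\sum_{\omega:\,e\in A(\omega)}\mu_\omega=c_e/(2\sqrt{y_e})$ for each $e\in D$. Complementary slackness gives
$$\sum_\omega\mu_\omega\Delta_v(\omega)=\sum_e y_e\,\frac{c_e}{2\sqrt{y_e}}=\frac{\kappa(v)}2 .$$
Then $\eta=2\mu/\kappa(v)$ satisfies both equations in (3). ∎

**Lemma 12** (Lattimore and Szepesvári, 2020, Lemma 9.3). *Let $\bar X_N$ be the running means of independent, centred, $1$-sub-Gaussian variables. For $\alpha\in(0,1)$ and $x>0$,*
$$\mathbb P\Big(\exists N\ge1:\ \bar X_N+\sqrt{\tfrac4N\log^+\tfrac1{N\alpha}}+x\le0\Big)\le\frac{15\alpha}{x^2}.$$

## 10 Conclusion

Among deterministic benchmarks, only VCG can be imitated uniformly from noisy experience. Its $T^{2/3}$ cost comes from agents displacing one another, and $\kappa(v)$ measures that cost exactly at regular profiles.

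We leave two questions open. First, Algorithm 1 gives its $\sqrt T$ incentive guarantee against truthful opponents, and we do not know which non-rival markets allow it against arbitrary ones. Second, Theorem 1 uses the finiteness of the outcome set. Randomised benchmarks can have continuous welfare without maximising it, and their rates remain to be classified.
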